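\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\OI}{\mathcal{O}(I)}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A ridgeline rigidity criterion:\\
the height of one mode determines\\ almost every Gaussian mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
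\maketitle

\begin{abstract}
Rescale all covariance matrices of a Gaussian mixture by a common factor, and record the height of one mode as this factor runs over an arbitrarily short interval. We prove that, for almost every mixture with at least three components, this single function determines the mixture up to a volume-preserving affine map, among all finite Gaussian mixtures. For Gaussian kernel density estimates we classify every coincidence of heights. In particular, the maximum of the estimate, as a function of the bandwidth, determines up to isometry every finite data set on the line, and every finite data set in $\RR^d$ in which no two points are equidistant from the mean. The proofs combine the ridgeline correspondence of Am\'endola and Rodriguez (2026) with Ax's theorem and a uniqueness result for symmetric determinantal representations.
\end{abstract}

\section{Introduction}

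Following the modes of a Gaussian mixture while the bandwidth changes is a standard way to explore data. It underlies Silverman's test for multimodality \cite{Silverman} and the mode tree \cite{MS}. At each bandwidth there are finitely many critical points. This was proved by Wang \cite{Wang} for homoscedastic mixtures, and by Am\'endola and Rodriguez \cite{AR} and Okuno \cite{Okuno} in general.

Write $\phi(x;\mu,\Sigma)$ for the normal density on $\RR^d$. A \emph{Gaussian mixture} $f$ is given by distinct pairs $(\mu_i,\Sigma_i)$ and weights $w_i>0$ with sum one. Its \emph{bandwidth family} is
\begin{equation}\label{eq:family}
f_\lambda(x)=\sum_{i=1}^k w_i\,\phi(x;\mu_i,\lambda^{-1}\Sigma_i),\qquad \lambda>0 .
\end{equation}
In \cite{AR}, critical points are described by intersecting an algebraic variety, the \emph{ridgeline correspondence}, with the graph of a transcendental \emph{profile map}. The correspondence of \eqref{eq:family} is the same for all $\lambda$. Only the graph moves, so each critical point travels along a fixed variety. We ask how much of the mixture can be recovered from the height of one such point, without knowing where the point is.

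A \emph{critical branch} of $f$ is a real-analytic map $\eta:I\to\RR^d$, on a nonempty open interval $I\subseteq\RR_{>0}$, with $\nabla f_\lambda(\eta(\lambda))=0$ for all $\lambda\in I$. The \emph{height} of $\eta$ and the \emph{peak height} of $f$ are
\[
H_\eta(\lambda):=f_\lambda(\eta(\lambda)),\qquad M_f(\lambda):=\max_{x\in\RR^d}f_\lambda(x).
\]
Mixtures $f$ and $g$ are \emph{equivalent} if there is an affine bijection $T$ with $f_\lambda=g_\lambda\circ T$ for all $\lambda$. Integration shows that $T$ preserves volume. Heights cannot distinguish equivalent mixtures, and our main result is that they usually distinguish everything else.

\begin{theorem}[One height determines the mixture]\label{thm:main}
Let $f$ be a Gaussian mixture on $\RR^d$ with $k$ components. Assume one of the following.
\begin{enumerate}
\item[(i)] We have $k\ge3$, and $f$ satisfies conditions \textup{(C1)} and \textup{(C2)} of Section~\ref{sec:hetero}, which hold for Lebesgue-almost all parameters.
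\item[(ii)] The mixture is homoscedastic, its means affinely span $\RR^d$, and no two of them have the same Mahalanobis distance from $\sum_i w_i\mu_i$.
\end{enumerate}
Let $g$ be any Gaussian mixture on $\RR^d$, with any number of components. If a critical branch of $f$ and a critical branch of $g$ have the same height on an open interval, then $f$ and $g$ are equivalent. The same conclusion holds if $M_f(\lambda)=M_g(\lambda)$ for infinitely many $\lambda$.
\end{theorem}

When every $\Sigma_i$ is the identity, $f_\lambda$ is the kernel density estimate of the weighted data set $P=\sum_iw_i\delta_{\mu_i}$ with bandwidth $\lambda^{-1/2}$, and we write $M_P$ for $M_f$. It is also the solution of the heat equation with initial datum $P$, so that $M_P$ is the maximal temperature. In this setting Theorem~\ref{thm:classification} describes all pairs of branches with equal heights, with no assumption on the data. It has the following consequence.

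\begin{theorem}[The peak height determines the data]\label{thm:kde}
Let $P$ and $Q$ be finitely supported probability measures on $\RR^d$ with $M_P(\lambda)=M_Q(\lambda)$ for infinitely many $\lambda$. Then an isometry of $\RR^d$ carries $P$ to $Q$ in each of the following cases:
\begin{enumerate}
\item[(a)] $d=1$;
\item[(b)] $d=2$, and for some bandwidth the mean of $P$ is not a critical point of its estimate;
\item[(c)] $d$ is arbitrary, and no two atoms of $P$ are equidistant from its mean.
\end{enumerate}
\end{theorem}

We know of no earlier work on this question. The closest result concerns the norm $\|f_\lambda\|_2$ in place of $\|f_\lambda\|_\infty$. For a kernel density estimate, that norm records exactly the distribution of pairwise distances. Boutin and Kemper \cite{BK} showed that this distribution determines a generic configuration, and Boutin, King and Walther \cite{BKW} extended this to mixtures with identity covariances. It fails to determine all configurations, even on the line. Bloom's sets $\{0,1,4,10,12,17\}$ and $\{0,1,8,11,13,17\}$ \cite{Bloom} give equal $L^2$ norms at every bandwidth, whereas by Theorem~\ref{thm:kde} their peak heights agree only finitely often. Other identification results use spatial information, such as zero-crossing contours \cite{YP} or temperatures at several known sensors \cite{JZ}. Case (a) may also be compared with the conjecture of Guo, Wu, Shamai and Verd\'u \cite{GWSV}, which amounts to the same statement for general measures, with Shannon entropy in place of the min-entropy $-\log M_P$.

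\medskip
Section~\ref{sec:ridgeline} sets up the ridgeline description of a bandwidth family, and Section~\ref{sec:background} collects the facts we use from transcendence theory and o-minimality. Section~\ref{sec:criterion} proves the rigidity criterion, Theorem~\ref{thm:criterion}: two heights can agree only term by term. We apply it to homoscedastic mixtures in Section~\ref{sec:homo} and to heteroscedastic mixtures in Section~\ref{sec:hetero}. The last section treats uniqueness of the global mode, recovery from finitely many bandwidths, and counterexamples when hypotheses are removed.

\section{The ridgeline of a bandwidth family}\label{sec:ridgeline}

\subsection{Profiles and the ridgeline map}

Put
\[
A_i:=\Sigma_i^{-1},\qquad q_i(x):=\tfrac12(x-\mu_i)^{\top}A_i(x-\mu_i),\qquad c_i:=w_i\det(2\pi\Sigma_i)^{-1/2}.
\]
Then
\begin{equation}\label{eq:expsum}
f_\lambda(x)=\lambda^{d/2}\sum_{i=1}^kc_ie^{-\lambda q_i(x)} .
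\end{equation}
For a second mixture $g$ we write $\tilde q_j$ and $\tilde c_j$. Define
\[
A(\beta):=\sum_i\beta_iA_i,\qquad b(\beta):=\sum_i\beta_iA_i\mu_i,\qquad R(\beta):=A(\beta)^{-1}b(\beta).
\]
The rational map $R$ is the ridgeline parameterization of Ray and Lindsay \cite{RL}. It is defined at every nonzero $\beta\in\RR^k_{\ge0}$, and $R(e_i)=\mu_i$ for the standard basis vectors $e_i$. Over positive $\beta$, the ridgeline correspondence is the graph of $R$ \cite[Section~5]{AR}.

Differentiating \eqref{eq:expsum} shows that a critical branch satisfies
\begin{equation}\label{eq:incidence}
\eta=R(\beta),\qquad\text{where}\quad \beta_i(\lambda):=c_ie^{-\lambda q_i(\eta(\lambda))}.
\end{equation}
We call $\beta(\lambda)$ the \emph{profile} of $\eta$. The \emph{center} of the mixture is
\[
x_f:=R(c_1,\dots,c_k).
\]
For a homoscedastic mixture, the center is the mean $\sum_iw_i\mu_i$.

\subsection{The ridgeline potential}

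\begin{definition}\label{def:potential}
Let $q_1,\dots,q_k$ be real quadratic polynomials with positive definite Hessians $A_i$ and minimizers $\mu_i$, and define $A$, $b$, $R$ as above. Their \emph{ridgeline potential} is
\[
\Psi(\beta):=\min_{x\in\RR^d}\sum_i\beta_iq_i(x)=\sum_i\beta_iq_i(R(\beta)),\qquad \beta\in\RR^k_{\ge0}\setminus\{0\}.
\]
\end{definition}

The minimum values of the $q_i$ are allowed to be nonzero in this definition. The potential is a rational function: with $\gamma(\beta):=\sum_i\beta_iq_i(0)$,
\begin{equation}\label{eq:potential}
\Psi=\gamma-\tfrac12\,b^{\top}A^{-1}b .
\end{equation}

\subsection{Example: two atoms on the line}

Take $\mu_1=-1$, $\mu_2=1$ and unit variances, and put $\kappa=\frac12\log(w_2/w_1)$. Then $R(\beta)=(\beta_2-\beta_1)/(\beta_1+\beta_2)$, and \eqref{eq:incidence} reads
\[
\eta=\tanh(\lambda\eta+\kappa).
\]
If $\kappa=0$, there is a constant branch $\eta=0$. For $\lambda>1$ there are two further branches, which are mirror images and have equal heights. On any nonconstant branch we have $\lambda=(\operatorname{artanh}\eta-\kappa)/\eta$. Thus the position is a rational function of the profile, while $\lambda$ is a transcendental function of the position. Section~\ref{sec:criterion} establishes this contrast for all mixtures.

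\section{Transcendence and o-minimality background}\label{sec:background}

\subsection{Ax's theorem}

Let $\OI$ be the integral domain of real-analytic functions on $I$. We regard $\lambda$ as an element of $\OI$, and we form fields of functions inside its fraction field. The following case of Ax's theorem \cite{Ax} is derived in \cite[Section~3.4]{AR}.

\begin{theorem}[Ax]\label{thm:ax}
Let $r\ge1$, and let $v_1,\dots,v_r\in\OI$ have $\QQ$-linearly independent derivatives. Then
\[
\trdeg_\RR\RR(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})\ge r+1 .
\]
\end{theorem}

\subsection{Definable sets}

By \emph{definable} we mean definable with parameters in the real exponential field. This structure is o-minimal \cite{Wilkie} and has analytic cell decomposition \cite{DM}. We use definable choice, dimension theory, and the fact that the finite members of a definable family have bounded cardinality \cite{vdD}.

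\begin{lemma}[Selecting branches]\label{lem:select}
If a definable set $Z\subseteq\RR_{>0}\times\RR^n$ has infinite projection to $\RR_{>0}$, then it contains the graph of a real-analytic map on an open interval. In particular, if $M_f(\lambda)=M_g(\lambda)$ for infinitely many $\lambda$, then $f$ and $g$ have critical branches with the same height.
\end{lemma}

\begin{proof}
The projection contains an interval. Definable choice gives a section over it, and this section is analytic on a subinterval. For the last claim, let $Z$ consist of the triples $(\lambda,x,y)$ such that $x$ maximizes $f_\lambda$, $y$ maximizes $g_\lambda$, and $f_\lambda(x)=g_\lambda(y)$.
\end{proof}

\section{The rigidity criterion}\label{sec:criterion}

At a fixed point $x$, the sum \eqref{eq:expsum} is an ordinary exponential sum in $\lambda$, so its terms can be separated. Along an arbitrary path they cannot, since near a noncritical point the path can be steered to follow any nearby analytic height function. We show that they can be separated along a critical branch.

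The starting point is that, by \eqref{eq:incidence}, the coordinates of a critical point lie in the field generated by its profile. At a fixed bandwidth, the papers \cite{Wang,AR,Okuno} combine this observation with Ax's theorem to exclude curves of critical points. When $\lambda$ varies such curves do exist, and the same count forces equality in Ax's inequality.

\begin{theorem}[Independence along critical branches]\label{thm:independence}
Consider finitely many critical branches on the same interval $I$, possibly of different Gaussian mixtures. Let $\cA\subseteq\OI$ be the $\RR$-algebra generated by their coordinates. Then the functions $e^{-\lambda a}$, for $a\in\cA$, are linearly independent over $\RR(\lambda)$.
\end{theorem}

\begin{proof}
Let $\Gamma\subseteq\cA$ be a finitely generated additive subgroup that contains $1$ and, for each given branch $\eta$, the functions $q_i\circ\eta$ of its mixture. Every finite subset of $\cA$ lies in such a group. Choose a $\ZZ$-basis $a_1,\dots,a_s$ of $\Gamma$ and put
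\[
K:=\RR(e^{-\lambda a_1},\dots,e^{-\lambda a_s}).
\]
All the profiles have their coordinates in $K$. Hence \eqref{eq:incidence} gives
\begin{equation}\label{eq:AinK}
\cA\subseteq K .
\end{equation}

Renumber so that $(\lambda a_1)',\dots,(\lambda a_r)'$ is a basis of the $\QQ$-span of $(\lambda a_1)',\dots,(\lambda a_s)'$. Since $1\in\Gamma$, we have $r\ge1$. For $j>r$, some positive power of $e^{-\lambda a_j}$ is a constant times a Laurent monomial in $e^{-\lambda a_1},\dots,e^{-\lambda a_r}$. Thus $\trdeg_\RR K\le r$. By \eqref{eq:AinK}, the field $K(\lambda)$ contains the functions $-\lambda a_j$ as well as their exponentials. Theorem~\ref{thm:ax} gives $\trdeg_\RR K(\lambda)\ge r+1$. It follows that $\trdeg_\RR K=r$ and that $\lambda$ is transcendental over $K$.

Suppose that $r<s$. Then $\lambda a$ equals a constant $\kappa$ for some nonzero $a\in\Gamma$. By \eqref{eq:AinK} we get $\lambda=\kappa/a\in K$, which is impossible. So $r=s$, and $\lambda,e^{-\lambda a_1},\dots,e^{-\lambda a_s}$ are algebraically independent over $\RR$. The functions $e^{-\lambda a}$ with $a\in\Gamma$ are distinct Laurent monomials in the last $s$ of these, and the theorem follows.
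\end{proof}

The next statement transfers polynomial identities from a branch to explicit points.

\begin{corollary}[Specialization]\label{cor:special}
In the setting of Theorem~\ref{thm:independence}, let $\chi:\cA\to\RR$ be a linear map. There is an $\RR$-algebra homomorphism $\cA\to\RR$ which sends each given branch $\eta$, coordinate by coordinate, to the point
\[
R\bigl(c_1e^{-\chi(q_1\circ\eta)},\dots,c_ke^{-\chi(q_k\circ\eta)}\bigr)
\]
formed from the data of its mixture. In particular, every polynomial identity among the branches remains true when each branch is replaced by the center of its mixture.
\end{corollary}

\begin{proof}
Let $\mathcal E$ be the real span of the functions $e^{-\lambda a}$ with $a\in\cA$. By Theorem~\ref{thm:independence}, the rule $e^{-\lambda a}\mapsto e^{-\chi(a)}$ defines an algebra homomorphism $\mathcal E\to\RR$. It sends each profile $\beta$ to a positive vector, and hence sends $\det A(\beta)$ to a positive number. It therefore extends to the ring obtained from $\mathcal E$ by inverting these determinants. By \eqref{eq:incidence}, that ring contains $\cA$, and the branches have the stated images. The last claim is the case $\chi=0$.
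\end{proof}

\begin{theorem}[Rigidity criterion]\label{thm:criterion}
Let $\eta,\zeta:I\to\RR^d$ be critical branches of Gaussian mixtures $f$ and $g$. Then $H_\eta=H_\zeta$ if and only if
\begin{equation}\label{eq:criterion}
\sum_{i\,:\,q_i\circ\eta=a}c_i\;=\sum_{j\,:\,\tilde q_j\circ\zeta=a}\tilde c_j\qquad\text{for every }a\in\OI .
\end{equation}
In that case each $q_i\circ\eta$ equals some $\tilde q_j\circ\zeta$, and conversely.
\end{theorem}

\begin{proof}
By \eqref{eq:expsum}, the function $\lambda^{-d/2}(H_\eta-H_\zeta)$ is a linear combination of functions $e^{-\lambda a}$ with $a\in\cA$. The coefficient of $e^{-\lambda a}$ is the difference of the two sides of \eqref{eq:criterion}. Now apply Theorem~\ref{thm:independence}. The last claim holds because all $c_i$ and $\tilde c_j$ are positive.
\end{proof}

On the line, this settles the question for every branch that moves.

\begin{corollary}[Univariate mixtures]
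Every univariate Gaussian mixture is determined up to equivalence by the height of any nonconstant critical branch.
\end{corollary}

\begin{proof}
Suppose $H_\eta=H_\zeta$ with $\eta$ nonconstant. Then $q_1\circ\eta=\tilde q_j\circ\zeta$ for some $j$. Taking square roots in the domain $\OI$ gives $\zeta=T\circ\eta$ for an affine bijection $T$ of $\RR$. As $\eta$ takes infinitely many values, for all $i$ and $j$ the identity $q_i\circ\eta=\tilde q_j\circ\zeta$ is equivalent to $q_i=\tilde q_j\circ T$. So \eqref{eq:criterion} gives $f_\lambda=g_\lambda\circ T$.
\end{proof}

\section{Application to homoscedastic mixtures}\label{sec:homo}

Let $P=\sum_iw_i\delta_{\mu_i}$ and take $\Sigma_i=I_d$, so that $q_i(x)=\frac12\|x-\mu_i\|^2$ and $c_i=(2\pi)^{-d/2}w_i$. By a branch of $P$ we mean a critical branch of this mixture.

\begin{definition}[Shadows and balanced subspaces]
Let $V\subseteq\RR^d$ be an affine subspace with orthogonal projection $\pi_V$. The \emph{shadow} $P_V$ is the image of $P$ under the map
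\[
\RR^d\longrightarrow V\times\RR_{\ge0},\qquad \mu\longmapsto\bigl(\pi_V(\mu),\dist(\mu,V)\bigr).
\]
Two indices are in the same \emph{$V$-class} if their atoms have the same image. For a class $C$, we write $(p_C,r_C)$ for this image and put $w_C:=\sum_{i\in C}w_i$. We call $V$ \emph{balanced} for $P$ if
\[
\sum_{i\in C}w_i(\mu_i-p_C)=0\qquad\text{for every $V$-class }C .
\]
\end{definition}

For $x\in V$ and $i\in C$ we have
\begin{equation}\label{eq:pythagoras}
2q_i(x)=\|x-p_C\|^2+r_C^2 .
\end{equation}
When $V$ is a point, balance is the discrete form of the balance law by which Magnanini and Sakaguchi \cite{MaSa} characterized critical points that stay fixed under the heat flow. Part (2) below extends that law to critical points that move.

\begin{proposition}[The span of a branch]\label{prop:span}
Let $\eta$ be a branch of $P$, and let $V$ be the affine span of $\eta(I)$.
\begin{enumerate}
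\item[(1)] We have $q_i\circ\eta=q_j\circ\eta$ if and only if $i$ and $j$ are in the same $V$-class.
\item[(2)] The subspace $V$ is balanced, is the affine span of the points $p_C$, and contains the mean of $P$.
\item[(3)] The set $\eta(I)$ is Zariski dense in $V$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $q_i-q_j$ is affine, so it vanishes along $\eta$ if and only if it vanishes on $V$. Together with \eqref{eq:pythagoras}, this proves (1).

Write $a_C:=q_i\circ\eta$ for $i\in C$. The component of the critical point equation orthogonal to $V$ is
\[
\sum_Ce^{-\lambda a_C}\sum_{i\in C}w_i(\mu_i-p_C)=0 .
\]
The functions $a_C$ are distinct, so each inner sum vanishes by Theorem~\ref{thm:independence}. Thus $V$ is balanced, and the mean of $P$ equals $\sum_Cw_Cp_C\in V$. Equation \eqref{eq:incidence} becomes
\begin{equation}\label{eq:alpha}
\eta=\sum_C\alpha_Cp_C,\qquad \alpha_C:=\frac{w_Ce^{-\lambda a_C}}{\sum_{C'}w_{C'}e^{-\lambda a_{C'}}} .
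\end{equation}
Hence the points $p_C$ span $V$, which proves (2).

For (3), let $v$ be a vector parallel to $V$. An affine function $\ell$ with $\ell\circ\eta=0$ has $\partial_v\ell=0$. So there is a linear map $\chi:\cA\to\RR$ with $\chi(\ell\circ\eta)=\partial_v\ell$ for all affine $\ell$. It satisfies $\chi(q_i\circ\eta)-\chi(q_1\circ\eta)=\langle v,\mu_1-\mu_i\rangle$. By Corollary~\ref{cor:special}, the point
\[
m(v):=\frac{\sum_iw_ie^{\langle v,\mu_i\rangle}\mu_i}{\sum_iw_ie^{\langle v,\mu_i\rangle}}
\]
lies in the Zariski closure of $\eta(I)$, which is contained in $V$. The number $\langle v,dm_0(v)\rangle$ is the variance of $\langle v,\mu\rangle$ under $P$. It is positive for $v\ne0$, because $\langle v,\mu_i\rangle=\langle v,p_C\rangle$ for $i\in C$ and the $p_C$ span $V$. By the inverse function theorem, the image of $m$ contains a nonempty open subset of $V$.
\end{proof}

\begin{theorem}[Classification of equal heights]\label{thm:classification}
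Let $P$ and $Q$ be finitely supported probability measures on $\RR^d$.
\begin{enumerate}
\item[(1)] Let $\eta,\zeta:I\to\RR^d$ be branches of $P$ and $Q$ with affine spans $V$ and $W$. If $H_\eta=H_\zeta$, then there is a bijective isometry $T:V\to W$ such that $\zeta=T\circ\eta$ and $T\times\mathrm{id}$ carries $P_V$ to $Q_W$.
\item[(2)] Conversely, let $V$ and $W$ be balanced for $P$ and $Q$, and let $T:V\to W$ be a bijective isometry such that $T\times\mathrm{id}$ carries $P_V$ to $Q_W$. Then $T$ carries each branch of $P$ contained in $V$ to a branch of $Q$ with the same height.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) By Theorem~\ref{thm:criterion} and Proposition~\ref{prop:span}(1), the $V$-classes of $P$ correspond bijectively to the $W$-classes of $Q$, with equal weights $w_C$ and equal functions $a_C$. Write $(\tilde p_C,\tilde r_C)$ for the corresponding atoms of $Q_W$. Then
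\begin{equation}\label{eq:twodistances}
2a_C=\|\eta-p_C\|^2+r_C^2=\|\zeta-\tilde p_C\|^2+\tilde r_C^2 .
\end{equation}
By \eqref{eq:alpha}, we have $\eta=\sum_C\alpha_Cp_C$ and $\zeta=\sum_C\alpha_C\tilde p_C$ with the same coefficients.

Let $\Xi$ be the space of real vectors $\xi=(\xi_C)$ with sum zero. We claim that the vectors $\alpha'(\lambda)$, for $\lambda\in I$, span $\Xi$. Suppose that $\sum_Ct_C\alpha_C'=0$ for real numbers $t_C$. Then $\sum_Ct_C\alpha_C$ is a constant $t$, so $\sum_C(t_C-t)\alpha_C=0$. Theorem~\ref{thm:independence} gives $t_C=t$ for all $C$, which proves the claim.

For $\xi\in\Xi$, put $L\xi:=\sum_C\xi_Cp_C$ and $\tilde L\xi:=\sum_C\xi_C\tilde p_C$. Differentiating $\sum_C\xi_Ca_C$ by means of each expression in \eqref{eq:twodistances} yields
\[
\langle L\alpha'(\lambda),L\xi\rangle=\langle\tilde L\alpha'(\lambda),\tilde L\xi\rangle .
\]
By the claim, $\|L\xi\|=\|\tilde L\xi\|$ for all $\xi\in\Xi$. In particular $\|p_C-p_{C'}\|=\|\tilde p_C-\tilde p_{C'}\|$ for all classes $C,C'$. These points span $V$ and $W$, so there is a bijective isometry $T:V\to W$ with $T(p_C)=\tilde p_C$. Then $\zeta=T\circ\eta$, and \eqref{eq:twodistances} gives $r_C=\tilde r_C$.

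(2) By \eqref{eq:pythagoras}, the restriction of $f_\lambda$ to $V$ depends only on the shadow. By balance, $\nabla f_\lambda$ is parallel to $V$ at each point of $V$, so the critical points of the restriction are the critical points of $f_\lambda$ in $V$. The same holds for $W$.
\end{proof}

We record one special case for the next two proofs. Atoms in the same $V$-class are equidistant from each point of $V$. If no two atoms are equidistant from the mean, Proposition~\ref{prop:span}(2) therefore shows that, for the span $V$ of any branch, all classes are singletons. Balance then gives
\begin{equation}\label{eq:allatoms}
\mu_1,\dots,\mu_k\in V .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:kde}]
Lemma~\ref{lem:select} provides branches with equal heights. Take $T:V\to W$ from Theorem~\ref{thm:classification}(1), and extend it to an isometry of $\RR^d$.

If all atoms of $P$ lie in $V$, then every $r_C=\tilde r_C$ is zero, and $T$ carries $P$ to $Q$. This covers $V=\RR^d$, and it covers case (c) by \eqref{eq:allatoms}.

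If $V$ is a hyperplane, balance forces each class with $r_C>0$ to consist of two mirror-image atoms of equal weight. The same holds for $W$, so again $T$ carries $P$ to $Q$. This completes case (a).

In case (b), it remains to exclude that $V$ is a point. That point would be the mean, and it would be balanced. It would then be critical for every $\lambda$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By Lemma~\ref{lem:select}, it suffices to consider branches $\eta$ of $f$ and $\zeta$ of $g$ with $H_\eta=H_\zeta$. After applying one linear change of coordinates to both mixtures, we may assume that $f$ has identity covariances. By \eqref{eq:allatoms}, the span of $\eta$ is $\RR^d$. By Proposition~\ref{prop:span}(3), the coordinates of $\eta$ are algebraically independent over $\RR$.

By Theorem~\ref{thm:criterion}, each $q_i\circ\eta$ is a polynomial in $\zeta$. The functions $q_i-q_1$ are affine and their gradients span $\RR^d$. Hence $\eta=T\circ\zeta$ for a real polynomial map $T:\RR^d\to\RR^d$. The coordinates of $\zeta$ are then algebraically independent too. Consequently,
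\[
q_i\circ\eta=\tilde q_j\circ\zeta\quad\Longleftrightarrow\quad q_i\circ T=\tilde q_j .
\]
In particular, $\frac12\|T-\mu_1\|^2=\tilde q_j$ for some $j$. Leading forms cannot cancel in a real sum of squares, so $T$ is affine. It is invertible because $\tilde q_j$ has positive definite Hessian. Now \eqref{eq:criterion} gives $g_\lambda=f_\lambda\circ T$.
\end{proof}

\section{Application to heteroscedastic mixtures}\label{sec:hetero}

Let $k\ge3$. The conditions in Theorem~\ref{thm:main}(i) are the following.
\begin{enumerate}
\item[(C1)] The numbers $q_1(x_f),\dots,q_k(x_f)$ are linearly independent over $\QQ$.
\item[(C2)] The form $\det(\beta_1A_1+\beta_2A_2+\beta_3A_3)$ defines a smooth plane curve. That is, its partial derivatives have no common zero in $\CC^3\setminus\{0\}$.
\end{enumerate}
Condition (C1) lets us recover the ridgeline potential from one height, and (C2) lets us recover the components from the potential.

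\begin{lemma}
Conditions \textup{(C1)} and \textup{(C2)} hold for almost all parameters.
\end{lemma}

\begin{proof}
Fix a nonzero $n\in\ZZ^k$, say with $n_1\ne0$. The sum $\sum_in_iq_i(x_f)$ is an analytic function on the connected space of all weights, means and covariances. If $\mu_2=\dots=\mu_k\ne\mu_1$ and $w_1\to0$, then $x_f\to\mu_2$ and the sum tends to $n_1q_1(\mu_2)\neq0$. So its zero set is null. Taking the union over $n$ proves the claim for (C1).

Condition (C2) is automatic for $d=1$. For $d\ge2$, the determinant hypersurface in the space of symmetric matrices is singular exactly at the matrices of corank at least two, which have codimension three in that space. By Bertini's theorem, (C2) holds on a nonempty Zariski-open set of triples.
\end{proof}

From now on we write
\[
D:=\det A(\beta),\qquad G:=\adj A(\beta),\qquad S:=\RR[\beta_1,\dots,\beta_k]/(D).
\]

\begin{lemma}\label{lem:normal}
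Assume \textup{(C2)}.
\begin{enumerate}
\item[(1)] The form $D$ is irreducible, and $S$ is integrally closed.
\item[(2)] If $U$ is a constant symmetric matrix and the polynomial $\tr(UG)$ is zero, then $U=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims are clear for $d=1$, so let $d\ge2$.

(1) The cone $\{\nabla D=0\}\subseteq\CC^k$ meets the span of $e_1,e_2,e_3$ only at the origin. Its dimension is therefore at most $k-3$. A nontrivial factorization $D=D_1D_2$ would place the set $\{D_1=D_2=0\}$, of dimension at least $k-2$, inside this cone. So $D$ is irreducible. The hypersurface ring $S$ is Cohen--Macaulay and, by the same dimension bound, regular in codimension one. Serre's criterion shows that it is integrally closed.

(2) Let $Y$ be the generic symmetric $d\times d$ matrix, and let $J\subseteq\CC[Y]$ be generated by the entries of $\adj Y$. By a theorem of Kutz \cite{Kutz}, $\CC[Y]/J$ is Cohen--Macaulay and $J$ has codimension three. Since $\partial D/\partial\beta_i=\tr(A_iG)$, condition (C2) implies that every nontrivial complex combination of $A_1,A_2,A_3$ has nonzero adjugate. So these matrices span a three-dimensional space which meets the zero set of $J$ only at the origin.

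Let $\mathfrak l$ be the ideal of this space. A basis of its linear forms is a system of parameters for $\CC[Y]/J$, and hence a regular sequence on it. Thus $J\cap\mathfrak l=J\mathfrak l$, and this ideal is zero in degree $d-1$. The form $\tr(U\adj Y)$ has degree $d-1$ and lies in $J\cap\mathfrak l$, so it vanishes. Hence $\tr(UY^{-1})=0$ for all invertible symmetric $Y$, and $U=0$.
\end{proof}

The next proof is modeled on the classical recovery of a symmetric determinantal representation from its contact curves; see \cite{Dixon,Beauville}. Here the numerator of the potential plays the role of the contact curve.

\begin{proposition}[The potential determines the components]\label{prop:torelli}
Assume that $f$ satisfies \textup{(C2)} and that its means are not all equal.
\begin{enumerate}
\item[(1)] If a real polynomial $h$ of degree at most two satisfies $h\circ R=0$, then $h$ has zero Hessian.
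\item[(2)] Let $\bar q_1,\dots,\bar q_k$ be real quadratic polynomials on $\RR^d$ with positive definite Hessians, ridgeline map $\bar R$ and potential $\bar\Psi$. If $\bar\Psi=\Psi$, then there is an affine bijection $T$ with $\bar R=T\circ R$ and $\bar q_i\circ T=q_i$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $N:=Gb$ and $E:=b^{\top}Gb-2\gamma D$. By \eqref{eq:potential},
\[
R=N/D,\qquad -2\Psi=E/D .
\]
The entries of $G$, the entries of $N$, and $E$ are forms of degrees $d-1$, $d$ and $d+1$. The $2\times2$ minors of an adjugate matrix are divisible by the determinant. In the domain $S$ we therefore have $N_iN_j=\sum_{m,n}G_{im}G_{nj}b_mb_n=G_{ij}\,b^{\top}Gb$, that is,
\begin{equation}\label{eq:rankone}
NN^{\top}=E\,G\qquad\text{over }S .
\end{equation}
If $N$ were zero over $S$, then $R=N/D$ would be constant by degree, although $R(e_i)=\mu_i$. So $N\ne0$ over $S$, and \eqref{eq:rankone} gives $E\ne0$ in $S$.

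(1) Let $x^{\top}Ux$ be the quadratic part of $h$, with $U$ symmetric. Multiplying $h(N/D)=0$ by $D^2$ gives $0=N^{\top}UN=E\tr(UG)$ in $S$. So $D$ divides $\tr(UG)$, which must then be zero by degree. Lemma~\ref{lem:normal}(2) gives $U=0$.

(2) We use bars for all objects built from the $\bar q_i$. We have $E\bar D=\bar ED$, and the irreducible form $D$ does not divide $E$. So $D$ divides $\bar D$. Both have degree $d$ and are positive at $e_1$, so $\bar D$ is a positive multiple of $D$. Replacing every $\bar q_i(y)$ by $\bar q_i(sy)$ preserves the potential and multiplies $\bar D$ by $s^{2d}$. We may thus assume that $\bar D=D$ and $\bar E=E$. As in \eqref{eq:rankone}, we then have $\bar N\bar N^{\top}=E\,\bar G$ over $S$.

Consider the matrix
\[
B:=\bar NN^{\top}/E
\]
over the fraction field of $S$. Its entries satisfy $B_{ij}^2=\bar G_{ii}G_{jj}\in S$. By Lemma~\ref{lem:normal}(1) they lie in $S$, and they are homogeneous of degree $d-1$. Lift them to forms of that degree. Since $N^{\top}A=Db^{\top}$, the entries of $BA$ are forms of degree $d$ that are divisible by $D$. Hence $BA=DL$ for a constant real matrix $L$. Multiplying on the right by $G$ gives $B=LG$.

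Over $S$ we now have $\bar NN^{\top}=E\,LG=LNN^{\top}$, and so $\bar N=LN$. As an identity of polynomials, this says $\bar N=LN+Dt$ for some $t\in\RR^d$. Thus $\bar R=T\circ R$ with $T(x):=Lx+t$.

Next, $E\,\bar G=\bar N\bar N^{\top}=E\,LGL^{\top}$ over $S$. We cancel $E$. The remaining entries have degree $d-1$, so $\bar G=LGL^{\top}$ holds as an identity of polynomials. Dividing by $D$ and evaluating at $e_i$ gives
\[
\bar A_i^{-1}=LA_i^{-1}L^{\top}.
\]
So $L$ is invertible, and $\bar q_i\circ T$ has Hessian $A_i$. Its minimizer is $T^{-1}(\bar R(e_i))=\mu_i$, and its minimum value is $\bar\Psi(e_i)=\Psi(e_i)=0$. Therefore $\bar q_i\circ T=q_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:select}, it suffices to consider branches $\eta$ of $f$ and $\zeta$ of $g$ with $H_\eta=H_\zeta$. Put $a_i:=q_i\circ\eta$. By Corollary~\ref{cor:special}, a linear relation over $\QQ$ among the $a_i$ would also hold among the numbers $q_i(x_f)$. So (C1) shows that the $a_i$ are linearly independent over $\QQ$. By Theorem~\ref{thm:independence}, distinct monomials in the profile coordinates $\beta_i(\lambda)=c_ie^{-\lambda a_i}$ are then linearly independent. In other words, these coordinates are algebraically independent over $\RR$.

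The $a_i$ are distinct, so Theorem~\ref{thm:criterion} partitions the components of $g$ into sets $J_1,\dots,J_k$ with
\[
\tilde q_j\circ\zeta=a_i\quad(j\in J_i),\qquad \sum_{j\in J_i}\tilde c_j=c_i .
\]
Define the averages $\bar q_i:=c_i^{-1}\sum_{j\in J_i}\tilde c_j\tilde q_j$. The critical point equation of $g$ becomes $\sum_i\beta_i(\lambda)\nabla\bar q_i(\zeta(\lambda))=0$. Hence $\zeta(\lambda)=\bar R(\beta(\lambda))$ and
\[
\bar\Psi(\beta(\lambda))=\sum_i\beta_i(\lambda)a_i(\lambda)=\Psi(\beta(\lambda)).
\]
By algebraic independence, $\bar\Psi=\Psi$ as rational functions. The means of $f$ are not all equal, since otherwise every $q_i(x_f)$ would vanish. Proposition~\ref{prop:torelli}(2) now gives an affine bijection $T$ with $\zeta=T\circ\eta$ and $\bar q_i\circ T=q_i$.

It remains to pass from the averages to the components. Let $j\in J_i$ and put $h:=\tilde q_j\circ T-q_i$. Then $h(R(\beta(\lambda)))=h(\eta(\lambda))=0$, so $h\circ R=0$ by algebraic independence. By Proposition~\ref{prop:torelli}(1), the polynomials $\tilde q_j\circ T$ and $q_i$ have the same Hessian. The numbers $\tilde q_j(T\mu_i)$, for $j\in J_i$, are nonnegative, and their weighted average is $q_i(\mu_i)=0$. So each $\tilde q_j\circ T$ attains its minimum value $0$ at $\mu_i$. We conclude that $\tilde q_j\circ T=q_i$ for all $j\in J_i$, and hence $g_\lambda\circ T=f_\lambda$.
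\end{proof}

\section{Discussion and conclusion}

\subsection{Uniqueness of the global mode}

The set of global maximizers of a Gaussian mixture is finite \cite[Corollary~6.1]{AR}. Comparing a mixture with itself gives a test for this set to be a single point.

\begin{corollary}[Distinct critical values]
Let $f$ be any Gaussian mixture for which $q_1(x_f),\dots,q_k(x_f)$ are pairwise distinct. For all but finitely many $\lambda$, distinct critical points of $f_\lambda$ have distinct heights. In particular, $f_\lambda$ then has a unique global maximizer.
\end{corollary}

\begin{proof}
Otherwise Lemma~\ref{lem:select} gives critical branches $\eta\ne\zeta$ of $f$ with $H_\eta=H_\zeta$. By Theorem~\ref{thm:criterion}, each $q_i\circ\eta$ equals some $q_j\circ\zeta$. Corollary~\ref{cor:special} gives $q_i(x_f)=q_j(x_f)$, so $j=i$. The branches thus have the same profile, and \eqref{eq:incidence} gives $\eta=\zeta$, a contradiction.
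\end{proof}

\subsection{Recovery from finitely many bandwidths}

The second part of the next statement uses a dimension count in the manner of Sontag \cite{Sontag}.

\begin{corollary}\label{cor:finite}
Fix $d$ and $k$. Consider the pairs $P,Q$ of probability measures on $\RR^d$ with at most $k$ atoms that are not isometric and satisfy one of \textup{(a)--(c)} in Theorem~\ref{thm:kde}.
\begin{enumerate}
\item[(1)] The number of solutions of $M_P(\lambda)=M_Q(\lambda)$ is bounded in terms of $d$ and $k$.
\item[(2)] For almost every choice of $2k(d+1)-1$ bandwidths, the peak heights at these bandwidths distinguish all such pairs.
\end{enumerate}
\end{corollary}

\begin{proof}
Pairs of measures with at most $k$ atoms are parameterized by a semialgebraic set of dimension $n=2k(d+1)-2$. The sets $Z_{P,Q}=\{\lambda:M_P(\lambda)=M_Q(\lambda)\}$ form a definable family, so its finite members have bounded cardinality. With Theorem~\ref{thm:kde}, this proves (1). It also shows that the set of tuples $(P,Q,\lambda_0,\dots,\lambda_n)$ with $Z_{P,Q}$ finite and all $\lambda_i\in Z_{P,Q}$ is definable. This set has dimension at most $n$, so its projection to $\RR^{n+1}$ is null. This proves (2).
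\end{proof}

\subsection{Data sets with the same peak height}

Let $U_n$ be uniform on the vertices of a regular $n$-gon inscribed in the unit circle, and put $P_n=\frac23\delta_0+\frac13U_n$. The function $F(x)=\int e^{-\lambda\|x-\mu\|^2/2}\,dU_n(\mu)$ takes values in $[0,1]$, has zero gradient at the origin, and has Hessian at most $\lambda I_2$. With $u=\lambda\|x\|^2/2$, we get
\[
F(x)-F(0)\le\min(u,1)\le2(1-e^{-u}).
\]
So the origin maximizes $\frac23e^{-u}+\frac13F(x)$, and
\[
M_{P_n}(\lambda)=\frac{\lambda}{2\pi}\Bigl(\frac23+\frac13e^{-\lambda/2}\Bigr)\qquad\text{for all $\lambda$ and all $n\ge3$.}
\]
The hypothesis in Theorem~\ref{thm:kde}(b) is therefore needed. Peak heights multiply under products of measures. Hence the products of the $P_n$ with $\frac13\delta_0+\frac23\delta_1$ share one peak height in $\RR^3$, although their peaks move. So case (b) does not extend to $d=3$.

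\subsection{Two components are not enough}

Let $k=2$ and $d\ge3$. Then $R(\beta)-\mu_1=\beta_2\,v(\beta)/D$, where $v=GA_2(\mu_2-\mu_1)$ is a vector of binary forms of degree $d-1$. The identity $v^{\top}Uv=0$ imposes at most $2d-1<\binom{d+1}{2}$ linear conditions on a symmetric matrix $U$. Choose a small nonzero solution, and put $h(x)=(x-\mu_1)^{\top}U(x-\mu_1)$. This quadric vanishes on the ridgeline. Thus
\[
\lambda^{d/2}\Bigl(\tfrac12c_1e^{-\lambda(q_1+h)}+\tfrac12c_1e^{-\lambda(q_1-h)}+c_2e^{-\lambda q_2}\Bigr)
\]
has the same value and gradient as $f_\lambda$ at every point of the ridgeline. Its integral does not depend on $\lambda$, and a dilation of $\RR^d$ makes it equal to one. We obtain a mixture with three components that reproduces the height of every critical branch of $f$. The bound $k\ge3$ in Theorem~\ref{thm:main}(i) is therefore sharp for $d\ge3$.

\subsection{A nonlinear coincidence in dimension four}

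Identify $\RR^4$ with $\CC^2$, and let bars now denote complex conjugation. For $a\in\{0,1,\sqrt{-1}\}$, put
\[
q_a(z,u)=|z-a|^2+|u-az|^2,\qquad \tilde q_a(z,u)=|z-a|^2+|u-\bar az|^2 .
\]
All six Hessians have the same determinant. Form $f$ from the $q_a$ and $g$ from the $\tilde q_a$, using the same three distinct weights. The involution $\tau(z,u)=(z,\bar uz/\bar z)$ of the dense set $\{z\ne0\}$ satisfies $\tilde q_a\circ\tau=q_a$. Hence $M_f(\lambda)=M_g(\lambda)$ for all $\lambda$.

Finite Gaussian mixtures are identifiable \cite{YS}, so an equivalence would have to match components of equal weight. Measure the squared distance between the last two means by the quadratic form $q_0=\tilde q_0$. It equals $6$ for $f$ and $2$ for $g$, so the mixtures are not equivalent.

The matrix of values of the $q_a$ at the three means of $f$ has determinant $16$. Since $x_f$ approaches each mean as the corresponding weight tends to one, no nontrivial linear combination of the $q_a(x_f)$ vanishes identically in the weights. So (C1) holds for almost all weights, and (C2) cannot be omitted from Theorem~\ref{thm:main}(i).

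\subsection{Open problems}

For kernel density estimates, Theorem~\ref{thm:classification} traces every coincidence of heights to an isometry between balanced subspaces. The last example shows that heteroscedastic coincidences can also come from nonlinear maps.

\begin{problem}
Classify the pairs of Gaussian mixtures with the same ridgeline potential when the plane sections of $\det A(\beta)=0$ are all singular.
\end{problem}

\begin{problem}
Determine the optimal bound in Corollary~\ref{cor:finite}(1). Is it polynomial in $k$ when $d=1$?
\end{problem}

\end{document}
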